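\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ep}{E_{\mathrm{per}}}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\card}{\operatorname{card}}

\begin{document}

\title[Symbolic control design without incremental stability]{Symbolic control design with infinite states specifications: an exact condition for robust solvability without incremental stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pola, Borri and Di Benedetto designed symbolic controllers under which a nonlinear plant is approximately simulated by a specification given as a differential equation, provided both systems are incrementally input--to--state stable. We remove both stability assumptions. We consider forward complete systems, compact sets of plant inputs and plant initial states, any fixed sampling time, and finite controllers that serve every initial state and tolerate some small disturbance. We determine the infimal precision of such controllers. It is zero if and only if, from every initial state, the plant can robustly track with arbitrarily small error a sampled trajectory of the specification that is arbitrarily close to being eventually periodic. Suppose that the specification is $C^2$ with an open initial set containing that of the plant, that basins of hyperbolic attractors, possibly chaotic, are dense in the plant initial set, and that the plant can follow the specification. The condition then says that each of these attractors contains an equilibrium or a periodic orbit commensurate with the sampling time. If it holds, the basins contain the plant initial set, and the disturbance margin of the plant is proportional to its tracking error, then $O(\eps^{-n})$ controller states suffice for precision $\eps$ in dimension $n$.
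\end{abstract}

\maketitle

\section{Introduction}

Symbolic control replaces a continuous process by a finite model, so that a controller can be computed by graph algorithms and implemented in software with a proof of correctness. Approximate simulation and bisimulation \cite{GP07,Tab08} measure the error made in this replacement, and incrementally stable systems \cite{Ang02} admit approximately bisimilar symbolic models \cite{PGT08}.

Pola, Borri and Di Benedetto \cite{PBD10,PBD12} studied the case in which the specification is itself a differential equation. Given a plant $P$, a specification $Q$ and a precision $\eps$, they ask for a symbolic controller such that the closed loop is non--blocking and $\eps$--approximately simulated by $Q$. Their main theorem \cite[Theorem 4.8]{PBD10} provides such a controller when $P$ and $Q$ are incrementally input--to--state stable ($\delta$--ISS). It leaves two questions open. First, all trajectories of a $\delta$--ISS specification converge to one equilibrium, so that multistable, oscillating and chaotic specifications are excluded. Second, the controller may be empty, and the theorem does not say when a given set of initial states can be served.

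Later work removed the stability assumption on the plant. Sound abstractions of unstable plants were given in \cite{ZPMT12,RWR17}, and an integrated design for automata specifications in \cite{BPD12}. Robustly complete procedures, which find a symbolic controller whenever a robust controller exists, were obtained in \cite{Liu17,LL18} for temporal logic specifications. These results apply to a specification $Q$ once a suitable finite model of $Q$ is available. On the side of autonomous systems, the work in \cite{CSGAM25} constructs bisimilar models with state--dependent precision for incrementally uniformly bounded systems, and the work in \cite{DG25} bounds from below the size of abstractions containing all trajectories of a given length. To the best of our knowledge, it has not been determined which differential equations a finite controller can implement.

In this paper we answer this question for controllers that serve a compact set of initial states and tolerate some disturbance, however small. The systems are forward complete, the input set is compact, and the sampling time $\tau$ is arbitrary.
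\begin{itemize}
\item Theorem \ref{th:main} gives a formula for the infimal precision, with no stability assumption on $P$ or $Q$. Up to a factor $3$, the precision is determined by the tracking error of the plant under unlimited memory and by the distance of the tracked trajectory from the eventually periodic sequences. This gives a necessary and sufficient condition for solvability at every precision.
\item If the trajectories of $Q$ converge, possibly to different equilibria, finite controllers are as precise as arbitrary robust ones (Corollary \ref{cor:conv}). This includes the $\delta$--ISS specifications of \cite{PBD10}, as well as specifications with no finite bisimilar model of small precision.
\item For $C^2$ specifications whose hyperbolic attractors have dense basins, and plants able to follow them, the condition reduces to commensurability of $\tau$ with one period in each attractor other than an equilibrium (Theorem \ref{th:hyp}). For initial sets inside the basins and plants with a linear disturbance margin, $O(\eps^{-n})$ controller states then suffice (Theorem \ref{th:size}). This order is no larger than the bound of \cite{PBD10} for $\delta$--ISS specifications.
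\end{itemize}

Several ingredients are borrowed. The abstraction of the plant and its completeness argument follow \cite{ZPMT12,RWR17,Liu17}. For $\delta$--ISS specifications alone, Corollary \ref{cor:conv} could essentially be assembled from \cite{PGT08,Liu17}. The principle that small perturbations reduce an analog system to a finite one appears in \cite{MO98,AB01}. Approximation of trajectories by periodic ones was studied for interval maps in \cite{Smi86}, and one--dimensional maps were compared with finite automata in \cite{Kur93}. The use of cross--sections to code hyperbolic flows goes back to \cite{Bow73}. The additional difficulty here is that runs must be matched by trajectories with no reparametrization of time. Notation is collected in the Appendix.

\section{Preliminary Definitions}

\subsection{Control Systems}

The plant and the specification are
\[
P:\ \dot x=f(x,u),\quad x(0)\in X_{p,0},\ u\in U,
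\qquad
Q:\ \dot z=g(z),\quad z(0)\in X_{q,0},
\]
both with state space $\R^n$. The following assumptions hold throughout:
\begin{itemize}
\item $U\subset\R^m$ and $X_{p,0}\subset\R^n$ are nonempty and compact, and $X_{q,0}\subseteq\R^n$ is nonempty;
\item $f$ is continuous and locally Lipschitz in $x$, uniformly in $u$, and $g$ is locally Lipschitz;
\item $P$ and $Q$ are forward complete.
\end{itemize}
We fix a sampling time $\tau>0$ and hold inputs constant on each sampling interval. Let $F(x,u)$ be the state of $P$ reached at time $\tau$ from $x$ under the input $u$. The map $F$ is continuous, and it is Lipschitz in $x$ on bounded sets, uniformly in $u$. Let $\varphi_t$ be the flow of $Q$ and set $G=\varphi_\tau$.

The $\delta$--ISS property \cite{Ang02} is needed only for comparison with \cite{PBD10}. The consequence that we use is the existence of a $\mathcal{KL}$ function $\beta$ such that any two trajectories with the same input satisfy
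\begin{equation}\label{eq:gas}
\|x(t)-x'(t)\|\le\beta(\|x(0)-x'(0)\|,t).
\end{equation}

\subsection{Systems}

A \emph{system} consists of a set of states, a subset of initial states, labelled transitions $x\xrightarrow{u}x'$, and an output map $H$ with values in $\R^n$. It is \emph{symbolic} if it has finitely many states and labels, and \emph{non--blocking} if every state has an outgoing transition.

\begin{definition}[\cite{GP07}]
We write $S_1\preceq_\eps S_2$ if there is a relation between the states of $S_1$ and those of $S_2$ such that:
\begin{itemize}
\item[(i)] each initial state of $S_1$ is related to an initial state of $S_2$;
\item[(ii)] related states have outputs at distance at most $\eps$;
\item[(iii)] if $x_1$ is related to $x_2$, each successor of $x_1$ is related to a successor of $x_2$.
\end{itemize}
\end{definition}

\begin{definition}[\cite{Tab08,PBD10}]\label{def:comp}
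The states of $S_1\parallel_\theta S_2$ are the pairs $(x_1,x_2)$ with $\|H_1(x_1)-H_2(x_2)\|\le\theta$. A pair is initial if both components are, and its output is $H_1(x_1)$. There is a transition between two such pairs if there is a transition in each component.
\end{definition}

For $\rho\ge0$, the system $S^\rho_\tau(P)$ has states $\R^n$, initial states $X_{p,0}$, and transitions $x\xrightarrow{u}x'$ for $u\in U$ and $x'\in\B_\rho(F(x,u))$. The system $S_\tau(Q)$ has states $\R^n$, initial states $X_{q,0}$ and transitions $z\to G(z)$. Both have the identity as output map.

\section{Problem Statement}

A \emph{symbolic controller} is a symbolic system $C$ with labels in $U$. We denote its output map by $H_c$.

\begin{problem}\label{prob}
Given $\eps>0$, find $\theta,\rho>0$ and a symbolic controller $C$ such that:
\begin{itemize}
\item[(i)] $S^\rho_\tau(P)\parallel_\theta C\preceq_\eps S_\tau(Q)$;
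\item[(ii)] for every state $(x,c)$ of the composition, $c$ has an outgoing transition, and for every label $u$ of such a transition and every $x'\in\B_\rho(F(x,u))$ there is a transition $c\xrightarrow{u}c'$ with $\|x'-H_c(c')\|\le\theta$;
\item[(iii)] for every $x\in X_{p,0}$ the composition has an initial state $(x,c)$.
\end{itemize}
\end{problem}

Let $\eps^*\in[0,\infty]$ be the infimum of the precisions for which Problem \ref{prob} is solvable. The problem is solvable for every $\eps>\eps^*$.

Conditions (i) and (ii) imply the two requirements of \cite[Problem 3.2]{PBD10}, namely that $S^0_\tau(P)\parallel_\theta C$ be non--blocking and $\eps$--approximately simulated by $S_\tau(Q)$. Condition (ii) also makes the labels of $C$ usable as plant inputs. Condition (iii) rules out the empty controller.

The requirement $\rho>0$ does not exclude the controller of \cite{PBD10}. Its state and input quantizations $\eta,\mu$ obey $\beta(\theta,\tau)+\gamma(\mu)+\eta\le\theta$, where $\gamma$ is the $\delta$--ISS gain of $P$. Its transitions obey $\|F(H_c(c),u)-H_c(c')\|\le\eta$. By (\ref{eq:gas}) it therefore satisfies (ii) with $\rho=\gamma(\mu)$, and the proof of (i) in \cite{PBD10} does not involve the plant transitions. When finite, it is thus a solution of Problem \ref{prob} for the initial states that it happens to serve.

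\section{Symbolic Control Design without Stability Assumptions}\label{sec:design}

In this section we determine $\eps^*$. Section \ref{ss:1} introduces the relevant quantities and the symbolic models, Section \ref{ss:2} constructs the controller, and Section \ref{ss:3} shows that no other symbolic controller has a smaller infimal precision.

\subsection{From Tubes to Symbolic Models}\label{ss:1}

\begin{definition}\label{def:tube}
Let $x,z\in\R^n$ and $e,\rho>0$. An \emph{$(e,\rho)$--tube for $(x,z)$} is a sequence of sets $V_k\subseteq\R^n$, $k\ge0$, such that:
\begin{itemize}
\item[(a)] $\B_\rho(x)\subseteq V_0$;
\item[(b)] for every $k$ and $v\in V_k$ there is $u\in U$ with $\B_\rho(F(v,u))\subseteq V_{k+1}$;
\item[(c)] $V_k\subseteq\B_e(G^kz)$ for every $k$.
\end{itemize}
The \emph{tracking error} $E(x,z)$ is the infimum of the $e$ for which such a tube exists for some $\rho>0$. The quantity $\Ep(x,z)$ is defined in the same way, using only tubes that are eventually periodic as sequences of sets.
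\end{definition}

Neither infimum changes if (a) is replaced by $V_0=\{x\}$. Indeed, by continuity of $F$, replacing $\{x\}$ by $\B_{\rho'}(x)$ gives an $(e+\rho',\rho')$--tube for all small $\rho'>0$.

A tube defines a time--varying feedback. Conversely, if a feedback with any amount of memory keeps all $\rho$--perturbed trajectories from $x$ within $e$ of $(G^kz)$, then its reachable sets satisfy (b) and (c). Hence
\[
\eps_\infty=\sup_{x\in X_{p,0}}\ \inf_{z\in X_{q,0}}E(x,z)
\]
is the infimal precision of robust controllers that are not required to be finite. The next quantity depends on the specification only.

\begin{definition}
The \emph{aperiodicity} of $z\in\R^n$ is
\[
r(z)=\inf\Big\{\sup_{k\ge0}\|G^kz-y_k\| : (y_k)\text{ is an eventually periodic sequence in }\R^n\Big\}.
\]
\end{definition}

In particular $r(z)=0$ if $(G^kz)$ converges or is asymptotic to a periodic sequence.

\begin{lemma}\label{lem:sandwich}
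For all $x$ and $z$,\ \ $\max\{E(x,z),r(z)\}\le\Ep(x,z)\le E(x,z)+2r(z)$.
\end{lemma}

\begin{proof}
The inequality $E\le\Ep$ holds by definition. The sets of a tube are nonempty, so from an eventually periodic tube we can select an eventually periodic sequence $y_k\in V_k$. This gives $r\le\Ep$.

For the upper bound, let $(V_k)$ be an $(e,\rho)$--tube. Suppose that $\|G^kz-y_k\|\le a$ for all $k$, with $y_{k+p}=y_k$ for $k\ge N$. Write $j\sim k$ if $j=k$, or if $j,k\ge N$ and $p$ divides $j-k$. The sets
\[
V'_k=\bigcup_{j\sim k}V_j
\]
are eventually periodic and satisfy (a). They satisfy (b) because $j\sim k$ implies $j+1\sim k+1$. Finally, $j\sim k$ implies $\|G^jz-G^kz\|\le2a$, so they satisfy (c) with $e+2a$ in place of $e$.
\end{proof}

Our models of $Q$ need not represent all of its trajectories.

\begin{definition}\label{def:model}
A \emph{symbolic model of $Q$} consists of a finite set $X_s$, a subset $X_{s,0}$, a map $\sigma:X_s\to X_s$ and nonempty compact boxes $Z(s)\subset\R^n$, $s\in X_s$, with the following property. For each $s\in X_{s,0}$ there is $z\in X_{q,0}$ such that
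\begin{equation}\label{eq:trace}
G^kz\in Z(\sigma^ks)\quad\text{for all }k\ge0.
\end{equation}
\end{definition}

A finite disjoint union of symbolic models of $Q$ is again such a model.

\begin{lemma}\label{lem:lasso}
Let $(V_k)$ be an eventually periodic $(e,\rho)$--tube for $(x,z)$, with $z\in X_{q,0}$. There is a symbolic model of $Q$ with an initial state $s_0$ such that $Z(\sigma^ks_0)\subseteq\B_e(v)$ for all $k$ and all $v\in V_k$.
\end{lemma}

\begin{proof}
Suppose $V_{k+p}=V_k$ for $k\ge N$. Let $X_s=\{0,\dots,N+p-1\}$ and $s_0=0$. Set $\sigma(s)=s+1$, except that $\sigma(N+p-1)=N$. Let $Z(s)$ be the smallest closed box containing all the points $G^jz$ with $\sigma^js_0=s$. If $\sigma^js_0=\sigma^ks_0$ and $v\in V_k$, then $v\in V_j$ and hence $G^jz\in\B_e(v)$. Since $\B_e(v)$ is a compact box, it contains $Z(\sigma^ks_0)$.
\end{proof}

\subsection{Design at the Symbolic Layer}\label{ss:2}

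Fix a precision $\eps$ and a symbolic model of $Q$. Let $D$ be a compact box containing all points within $\eps$ of the sets $Z(s)$. Let $L$ be a Lipschitz constant of the maps $F(\cdot,u)$ on $D$, and set
\[
\omega(\mu)=\max\{\|F(x,u)-F(x,u')\|:x\in D,\ u,u'\in U,\ \|u-u'\|\le\mu\}.
\]
Then $\omega(\mu)\to0$ as $\mu\to0$. Choose a state quantization $0<\eta<\eps$ and a finite $\mu$--net $U_\mu$ of $U$.

Call a pair $w=(\ell,s)\in2\eta\Z^n\times X_s$ \emph{admissible} if $Z(s)\subseteq\B_{\eps-\eta}(\ell)$. In this case $\B_\eta(\ell)\subseteq D$. For each $s$ the admissible $\ell$ lie in a ball of radius $\eps-\eta$, so the number of admissible pairs is at most
\begin{equation}\label{eq:count}
\card(X_s)\,(\eps/\eta)^n .
\end{equation}
For an admissible $w=(\ell,s)$ and $u\in U_\mu$ define the nonempty set
\[
\Post(w,u)=\{(\ell',\sigma s):\ell'\in2\eta\Z^n,\ \|\ell'-F(\ell,u)\|\le(L+2)\eta\}.
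\]
A set $W$ of admissible pairs is \emph{invariant} if for each $w\in W$ there is $u(w)\in U_\mu$ with $\Post(w,u(w))\subseteq W$. An invariant set defines a symbolic controller with:
\begin{itemize}
\item states $W$, a state $(\ell,s)$ being initial if $s\in X_{s,0}$;
\item transitions $w\xrightarrow{u(w)}w'$ for $w'\in\Post(w,u(w))$;
\item output $H_c(\ell,s)=\ell$.
\end{itemize}
Unions of invariant sets are invariant. We denote the largest invariant set by $W^*$ and its controller by $C^*$.

\begin{theorem}\label{th:sound}
The controller of any invariant set satisfies conditions (i) and (ii) of Problem \ref{prob} with $\theta=\rho=\eta$.
\end{theorem}

\begin{proof}
Relate a state $(x,(\ell,s))$ of the composition to $z$ whenever (\ref{eq:trace}) holds. Initial states are related to initial states by Definition \ref{def:model}. Related states satisfy
\[
\|x-z\|\le\|x-\ell\|+\|\ell-z\|\le\eta+(\eps-\eta)=\eps .
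\]
Every successor of $(x,(\ell,s))$ has last component $\sigma s$ and is therefore related to $G(z)$. This proves (i).

For (ii), let $u=u(\ell,s)$, let $x'\in\B_\eta(F(x,u))$, and let $\ell'=[x']_{2\eta}$. Then $\|x'-\ell'\|\le\eta$ and $\|\ell'-F(\ell,u)\|\le2\eta+L\eta$. Hence $(\ell',\sigma s)$ is a successor of $(\ell,s)$ with the required property.
\end{proof}

The proof shows that the controller needs only the quantized measurement $[x']_{2\eta}$. The next lemma identifies initial states of $C^*$.

\begin{lemma}\label{lem:complete}
Let $s_0\in X_{s,0}$, and let $(V_k)$ satisfy condition (b) of Definition \ref{def:tube} with some $\rho\ge(L+2)\eta+\omega(\mu)$. Suppose that $Z(\sigma^ks_0)\subseteq\B_{\eps-\eta}(v)$ for all $k$ and $v\in V_k$. Then $(\ell,s_0)$ is an initial state of $C^*$ for every $\ell\in V_0\cap2\eta\Z^n$.
\end{lemma}

\begin{proof}
The set $W=\{(\ell,\sigma^ks_0):k\ge0,\ \ell\in V_k\cap2\eta\Z^n\}$ consists of admissible pairs. Given $\ell\in V_k\cap2\eta\Z^n$, choose $u$ as in (b) and $u'\in U_\mu$ within $\mu$ of $u$. If $\|\ell'-F(\ell,u')\|\le(L+2)\eta$, then $\|\ell'-F(\ell,u)\|\le\rho$ and so $\ell'\in V_{k+1}$. Thus $W$ is invariant, and $W\subseteq W^*$.
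\end{proof}

\subsection{Back to the Continuous Layer}\label{ss:3}

A closed loop has infinitely many states even when the controller is finite, so the controller might use the plant as additional memory. The following lemma shows that it cannot escape eventual periodicity in this way.

\begin{lemma}\label{lem:nec}
If Problem \ref{prob} is solvable with precision $\eps$, then for every $x\in X_{p,0}$ there is $z\in X_{q,0}$ with $\Ep(x,z)\le\eps$.
\end{lemma}

\begin{proof}
Let $(C,\theta,\rho)$ be a solution. By (iii) there is an initial state $(x,c_0)$, and by (i) it is related to some $z\in X_{q,0}$. Since each state of $S_\tau(Q)$ has one successor, every state $(v,c)$ reached from $(x,c_0)$ in $k$ steps is related to $G^kz$. In particular $\|v-G^kz\|\le\eps$.

Let $\hat F(v,u)=[F(v,u)]_{2\rho/3}$, so that
\begin{equation}\label{eq:round}
\B_{\rho/3}(F(v,u))\subseteq\B_{2\rho/3}(\hat F(v,u))\subseteq\B_\rho(F(v,u)).
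\end{equation}
For a set $A$ of states of the composition define
\begin{align*}
I(A)&=\{(\hat F(v,u),c'):(v,c)\in A,\ c\xrightarrow{u}c'\},\\
\Phi(A)&=\bigcup_{(\ell,c')\in I(A)}\big(\B_{2\rho/3}(\ell)\cap\B_\theta(H_c(c'))\big)\times\{c'\}.
\end{align*}
Since $C$ is finite, the plant components of the states of the composition lie in a bounded set. Hence all the sets $I(A)$ lie in one finite set, and $\Phi$ takes finitely many values. The sequence $A_0=\{(x,c_0)\}$, $A_{k+1}=\Phi(A_k)$ is therefore eventually periodic. So is the sequence of the projections $V_k$ of $A_k$ onto $\R^n$.

By the second inclusion in (\ref{eq:round}), the elements of $A_k$ are reached from $(x,c_0)$ in $k$ steps. Hence $V_k\subseteq\B_\eps(G^kz)$. Now let $(v,c)\in A_k$, let $u$ label a transition from $c$, and let $x'\in\B_{\rho/3}(F(v,u))$. By (ii) there is a transition $c\xrightarrow{u}c'$ with $x'\in\B_\theta(H_c(c'))$. By the first inclusion in (\ref{eq:round}), $(x',c')\in A_{k+1}$. Thus $(V_k)$ satisfies (b) with margin $\rho/3$. Since $V_0=\{x\}$, the observation after Definition \ref{def:tube} completes the proof.
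\end{proof}

Definition \ref{def:comp} does not require the plant input to equal the controller label. The preceding proof uses only transitions in which they are equal, so the following theorem also holds if this is required. It is the main result of the paper.

\begin{theorem}\label{th:main}
For any plant $P$, specification $Q$ and sampling time $\tau$ as in Section 2,
\begin{equation}\label{eq:main}
\eps^*=\sup_{x\in X_{p,0}}\ \inf_{z\in X_{q,0}}\Ep(x,z),
\end{equation}
and every precision $\eps>\eps^*$ is achieved by a controller of the form $C^*$. Moreover,
\begin{equation}\label{eq:two}
\sup_{x\in X_{p,0}}\inf_{z\in X_{q,0}}\max\{E(x,z),r(z)\}\ \le\ \eps^*\ \le\ \sup_{x\in X_{p,0}}\inf_{z\in X_{q,0}}\big(E(x,z)+2r(z)\big).
\end{equation}
In particular, Problem \ref{prob} is solvable for every $\eps>0$ if and only if for every $x\in X_{p,0}$ and $\delta>0$ there is $z\in X_{q,0}$ with $E(x,z)<\delta$ and $r(z)<\delta$.
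\end{theorem}

\begin{proof}
Let $\bar\eps$ be the right--hand side of (\ref{eq:main}). Lemma \ref{lem:nec} gives $\eps^*\ge\bar\eps$.

Conversely, let $\eps>e>\bar\eps$. For each $x\in X_{p,0}$ choose $z_x\in X_{q,0}$ and an eventually periodic $(e,\rho_x)$--tube for $(x,z_x)$. By compactness, finitely many balls $\B_{\rho_{x_i}/2}(x_i)$ cover $X_{p,0}$. Let $\rho_0=\min_i\rho_{x_i}$. Apply Lemma \ref{lem:lasso} to the corresponding tubes, and take the disjoint union of the resulting models, with initial states $s_i$. This fixes $D$, $L$ and $\omega$. Now choose $\eta$ and $\mu$ with
\[
\eta\le\eps-e,\qquad (L+2)\eta+\omega(\mu)\le\rho_0 .
\]
By Theorem \ref{th:sound}, $C^*$ satisfies (i) and (ii). Let $x\in X_{p,0}\cap\B_{\rho_{x_i}/2}(x_i)$. Since $\eta\le\rho_0/2$, the point $[x]_{2\eta}$ lies in $\B_{\rho_{x_i}}(x_i)$, and hence in the first set of the $i$--th tube. By Lemma \ref{lem:complete}, $([x]_{2\eta},s_i)$ is an initial state of $C^*$. This proves (iii), and hence (\ref{eq:main}).

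The bounds (\ref{eq:two}) follow from Lemma \ref{lem:sandwich}. The upper bound is at most three times the lower bound, which gives the last assertion.
\end{proof}

Section \ref{sec:ex} shows that the lower bound in (\ref{eq:two}) is attained and that the constant $2$ cannot be reduced. Under the hypotheses of \cite{PBD10}, both $r$ and $E$ simplify.

\begin{proposition}\label{prop:iss}
{\rm(i)} If $Q$ is $\delta$--ISS, then all its trajectories converge to one equilibrium.

{\rm(ii)} If $P$ is $\delta$--ISS and $(G^kz)$ is bounded, then
\[
E(x,z)=\inf_{(u_k)}\ \sup_{k\ge0}\|x_k-G^kz\|,\qquad\text{where }x_0=x,\ x_{k+1}=F(x_k,u_k).
\]
\end{proposition}

\begin{proof}
(i) Choose $T>0$ with $\beta(1,T)\le1/2$. Dividing the segment from $0$ to $z$ into $\lceil\|z\|\rceil$ equal parts gives $\|\varphi_T(z)-\varphi_T(0)\|\le(\|z\|+1)/2$. Thus $\varphi_T$ maps a large ball into itself, and by Brouwer's theorem it has a fixed point $\bar z$. By (\ref{eq:gas}) the fixed point is unique. Since each $\varphi_t(\bar z)$ is also fixed, $\bar z$ is an equilibrium. By (\ref{eq:gas}) it attracts every trajectory.

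(ii) Every tube contains an unperturbed trajectory from $x$, which gives the inequality $\ge$. Conversely, suppose $\|x_k-G^kz\|\le e$ for all $k$, and fix $\delta>0$. Choose $N\ge1$ with $\beta(\delta,N\tau)\le\delta/2$. Let $L\ge1$ be a Lipschitz constant of the maps $F(\cdot,u)$ on a ball containing all points within $\beta(\delta,0)+\delta$ of $\{x_k\}$. Set $\rho=\delta/(2NL^N)$.

Consider a $\rho$--perturbed trajectory with inputs $(u_k)$ that is within $\delta$ of $x_j$ at time $j$. For the next $N$ steps it stays within $\delta/2$ of its unperturbed continuation. By (\ref{eq:gas}) it stays within $\beta(\delta,0)+\delta/2$ of $(x_k)$, and it is within $\delta$ of $x_{j+N}$ at time $j+N$. By induction, the sets reached by such trajectories from $\B_\rho(x)$ form an $(e+\beta(\delta,0)+\delta,\rho)$--tube. Letting $\delta\to0$ gives $E(x,z)\le e$.
\end{proof}

\begin{corollary}\label{cor:conv}
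Suppose that every trajectory of $Q$ from $X_{q,0}$ converges, as is the case when $Q$ is $\delta$--ISS. Then $\eps^*=\eps_\infty$ for every plant. If in addition $P$ is $\delta$--ISS, then
\[
\eps^*=\sup_{x\in X_{p,0}}\ \inf_{z\in X_{q,0}}\ \inf_{(u_k)}\ \sup_{k\ge0}\|x_k-G^kz\| .
\]
\end{corollary}

\begin{proof}
Since $r=0$ on $X_{q,0}$, this follows from (\ref{eq:two}) and Proposition \ref{prop:iss}.
\end{proof}

Thus, under the stability assumptions of \cite{PBD10}, the controller $C^*$ comes arbitrarily close to the precision of the best input sequences applied to the undisturbed plant with known initial state.

\section{Specifications with Hyperbolic Attractors}\label{sec:hyp}

We now make the condition of Theorem \ref{th:main} explicit for a class that includes stable limit cycles and uniformly hyperbolic strange attractors. In this section $g$ is of class $C^2$.

\begin{definition}
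A compact invariant set $\Lambda$ of $Q$ is a \emph{hyperbolic attractor} if it is asymptotically stable, it is the $\omega$--limit set of one of its points, and one of the following holds:
\begin{itemize}
\item $\Lambda$ is an equilibrium with Hurwitz linearization;
\item $\Lambda$ contains no equilibrium and carries a continuous $D\varphi_t$--invariant splitting $\R^n=E^s_w\oplus\R g(w)\oplus E^u_w$, $w\in\Lambda$, where $E^s$ is uniformly exponentially contracted in forward time and $E^u$ in backward time.
\end{itemize}
We call $\Lambda$ \emph{commensurate} if it is an equilibrium or contains a periodic orbit whose period is a rational multiple of $\tau$.
\end{definition}

The basin of $\Lambda$ is open, its compact subsets are attracted uniformly, and $\Lambda$ has arbitrarily small compact forward invariant neighbourhoods. When $\Lambda$ is not an equilibrium we use the following classical facts, for which see \cite{BW72,BR75,FH19}.
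\begin{itemize}
\item[(F1)] \emph{Expansiveness.} For every $a>0$ there is $b>0$ such that, if $w,w'\in\Lambda$ and $\|\varphi_t(w)-\varphi_t(w')\|\le b$ for all $t\in\R$, then $w'=\varphi_s(w)$ with $|s|\le a$.
\item[(F2)] \emph{Strong stable manifolds.} For $w\in\Lambda$ there is a $C^1$ embedding $\psi_w$ into $\R^n$ of a ball of fixed radius about $0$ in $E^s_w$. It depends continuously on $w$ in the $C^1$ topology, $\psi_w(0)=w$, and $D\psi_w(0)$ is the inclusion. There are $M_0,\lambda>0$ such that
\[
\|\varphi_t(y)-\varphi_t(y')\|\le M_0\exp(-\lambda t)\|y-y'\|,\qquad t\ge0,
\]
whenever $y,y'$ lie in the image of the same $\psi_w$. For each small $a>0$, the points $\psi_w(b)$ with $w\in\Lambda$ and $\|b\|\le a$ form a neighbourhood of $\Lambda$.
\item[(F3)] $\Lambda$ contains a periodic orbit.
\end{itemize}

We first show that commensurability cannot be avoided.

\begin{lemma}\label{lem:obstruction}
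Let $\Lambda$ be a hyperbolic attractor that is not an equilibrium. There is $r_0>0$, depending on $\tau$, with the following property. If $z$ is in the basin of $\Lambda$ and $r(z)<r_0$, then every limit point of $(G^kz)$ lies on a periodic orbit in $\Lambda$ whose period is a rational multiple of $\tau$.
\end{lemma}

\begin{proof}
Since $\Lambda$ is compact and free of equilibria, the periods of its periodic orbits have a lower bound $T_0>0$. Let $a=\min\{\tau,T_0\}/4$ and take $b$ from (F1). Choose $r_0$ so that points of $\Lambda$ at distance at most $2r_0$ remain within $b$ of each other during $[0,\tau]$.

If $r(z)<r_0$, there are $N$ and $p\ge1$ such that $\|G^kz-G^{k'}z\|\le2r_0$ whenever $k,k'\ge N$ and $p$ divides $k-k'$. Let $G^{k_i}z\to w\in\Lambda$ with $k_i\to\infty$. Then $G^{k_i+k}z\to\varphi_{k\tau}(w)$ for each $k\in\Z$, so
\[
\|\varphi_{k\tau}(\varphi_{jp\tau}(w))-\varphi_{k\tau}(w)\|\le2r_0\qquad\text{for all }j,k\in\Z.
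\]
By (F1), $\varphi_{jp\tau}(w)=\varphi_{s_j}(w)$ with $|s_j|\le a$. Since $p\tau-s_1>0$, the point $w$ is periodic. Let $T_w\ge T_0$ be its least period. Every integer multiple of $p\tau/T_w$ is within $a/T_w\le1/4$ of an integer. The multiples of an irrational number are dense modulo $1$, so $p\tau/T_w$ is rational.
\end{proof}

For the converse we need a standard form of local product structure, valid near $\Lambda$. We include the proof.

\begin{lemma}\label{lem:step}
Let $\Lambda$ be a hyperbolic attractor that is not an equilibrium. There are $T\ge2$, $M_1,d_1>0$ and a compact forward invariant neighbourhood $\mathcal O$ of $\Lambda$, contained in its basin, with the following property. If $x\in\mathcal O$, $t\in[T,T+1]$ and $\|y-\varphi_t(x)\|\le d\le d_1$, then there are $x'$ and $t'$ with $\|x'-x\|\le d/2$, $|t'-t|\le1$ and
\[
\|\varphi_{t'+s}(x')-\varphi_s(y)\|\le M_1d\exp(-\lambda s)\qquad\text{for all }s\ge0.
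\]
\end{lemma}

\begin{proof}
By continuity of the splitting there is $M\ge1$ such that, for $v',w\in\Lambda$ close enough to each other, the linear map
\[
A:E^u_{v'}\times\R\times E^s_w\to\R^n,\qquad A(a,s,b)=a+s\,g(v')-b,
\]
is invertible with $\|A^{-1}\|\le M$. Here the domain carries the maximum norm. Choose $T\ge2$ so that $D\varphi_{-t}$ has norm at most $1/(4M)$ on $E^u$ for all $t\ge T$.

Given $x,t,y$, let $v\in\Lambda$ be nearest to $x$, let $v'=\varphi_t(v)$, and let $J$ be the restriction of $D\varphi_t(v)^{-1}$ to $E^u_{v'}$. By (F2) we can write $y=\psi_w(b_0)$, where $\|b_0\|$ and $\|w-v'\|$ are as small as we wish once $\mathcal O$ and $d_1$ are small. Define
\[
\Psi(a,s,b)=\varphi_{t+s}(x+Ja)-\psi_w(b_0+b),
\]
so that $\|\Psi(0)\|\le d$. By uniform continuity of the derivatives there is $R\in\,]0,1]$, independent of $x,t,y$, such that $\|D\Psi-A\|\le1/(2M)$ on the ball of radius $R$, provided $\mathcal O$ and $d_1$ are small. We also take $d_1\le R/(2M)$.

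The map $\xi\mapsto\xi-A^{-1}\Psi(\xi)$ is then a contraction of ratio $1/2$ that sends the closed ball of radius $2Md$ into itself. Its fixed point $(a,s,b)$ is a zero of $\Psi$. Set $x'=x+Ja$ and $t'=t+s$. Then $\|x'-x\|\le d/2$ and $|t'-t|\le1$. Since $\|D\psi_w\|\le2$ on the ball considered, the point $\varphi_{t'}(x')=\psi_w(b_0+b)$ is within $4Md$ of $y$. The claim follows from (F2), with $M_1=4MM_0$.
\end{proof}

Rounding $G$ to a lattice need not give a model of $Q$, because errors in the direction of the flow accumulate. We instead build a forest of trajectory segments starting near a cross--section, and we sample all segments with one clock, inherited from a periodic orbit. The cross--section contributes a factor $\delta^{1-n}$ to the number of states and the clock a factor $\delta^{-1}$.

\begin{proposition}\label{prop:model}
Let $\Lambda$ be a commensurate hyperbolic attractor and $K$ a compact subset of its basin. There is $M_2>0$ such that for all small $\delta>0$ there are a finite set $X_s$ and maps $\sigma:X_s\to X_s$ and $y:X_s\to\B_{M_2}(0)$ satisfying:
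\begin{itemize}
\item[(i)] $\card(X_s)\le M_2\delta^{-n}$;
\item[(ii)] $\|G^ky(s)-y(\sigma^ks)\|\le M_2\delta$ for all $s\in X_s$ and $k\ge0$;
\item[(iii)] $r(y(s))=0$ for all $s\in X_s$;
\item[(iv)] every point of $K$ is within $M_2\delta$ of some $y(s)$.
\end{itemize}
\end{proposition}

\begin{proof}
All implied constants are independent of $\delta$. In Steps 1--4 we suppose that $\Lambda$ contains a periodic orbit $\Gamma$ whose period $T_\Gamma$ is a rational multiple of $\tau$. Take $T$ and $\mathcal O$ from Lemma \ref{lem:step}. Let $L_0\ge1$ be a Lipschitz constant of the maps $\varphi_t$, $0\le t\le T+2$, on a box containing $\mathcal O$ in its interior.

\emph{Step 1: a graph on a cross--section.} Since $\mathcal O$ is compact and contains no equilibrium, the arcs $\{\varphi_t(x):0\le t\le1\}$, $x\in\mathcal O$, have diameter at least some $a>0$. Each of them therefore meets
\[
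\Pi=\{x\in\mathcal O:x_i\in a\Z\text{ for some }i\}.
\]
For $x\in\mathcal O$ choose $t\in[T,T+1]$ with $\varphi_t(x)\in\Pi$, and denote this point by $\pi(x)$. The set $\Pi$ lies in finitely many bounded pieces of hyperplanes, so it has a $\delta$--net $\mathcal N$ with $O(\delta^{1-n})$ points. Put $d=(2L_0+1)\delta$. For $\nu,\nu'\in\mathcal N$, draw an edge from $\nu$ to $\nu'$ if $\|\varphi_t(\nu)-\nu'\|\le d$ for some $t\in[T,T+1]$. Call $\nu$ \emph{terminal} if it is within $2\delta$ of $\Gamma$.

We claim that every vertex $\nu$ has a path to a terminal vertex. By the choice of $d$, a vertex within $2\delta$ of a point $x\in\mathcal O$ has an edge to a vertex within $\delta$ of $\pi(x)$. Hence from $\nu$ we can reach a vertex within $\delta$ of $\pi^j(\nu)$, for any $j$. The points of $\Lambda$ with $\omega$--limit set $\Lambda$ are dense in $\Lambda$, so for large $j$ the point $\pi^j(\nu)$ is within $\delta$ of such a point $w$. Continuing from there, we reach a vertex within $\delta$ of $\pi^i(w)$, for any $i\ge1$. The trajectory of $w$ comes within $\delta/L_0$ of $\Gamma$, and it then stays within $\delta$ of $\Gamma$ for a time $T+1$. Thus some $\pi^i(w)$ with $i\ge1$ is within $\delta$ of $\Gamma$, which proves the claim.

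For each nonterminal $\nu$, let $\nu^+$ be the next vertex on a shortest path to the terminal set.

\emph{Step 2: correcting the vertices.} We define points $z(\nu)\in\B_d(\nu)$ by induction on the length of this path. If $\nu$ is terminal, let $z(\nu)$ be a nearest point of $\Gamma$. Otherwise $\|z(\nu^+)-\varphi_t(\nu)\|\le2d$ for some $t\in[T,T+1]$. Lemma \ref{lem:step}, applied with $2d$ in place of $d$, gives $z(\nu)\in\B_d(\nu)$ and $t(\nu)\in[1,T+2]$ such that
\begin{equation}\label{eq:merge}
\|\varphi_{t(\nu)+s}(z(\nu))-\varphi_s(z(\nu^+))\|\le2M_1d\exp(-\lambda s),\qquad s\ge0.
\end{equation}

\emph{Step 3: the clock.} Fix $z_*\in\Gamma$. For terminal $\nu$ choose $\alpha(\nu)\in\R$ with $z(\nu)=\varphi_{\alpha(\nu)}(z_*)$. For nonterminal $\nu$ set $\alpha(\nu)=\alpha(\nu^+)-t(\nu)$. Define
\[
\zeta_\nu(t)=\varphi_{t-\alpha(\nu)}(z(\nu)),\qquad t\ge\alpha(\nu).
\]
For terminal $\nu$ we have $\zeta_\nu(t)=\varphi_t(z_*)$. By commensurability, for small $\delta$ there is $h\in[\delta/2,\delta]$ such that $\tau$ and $T_\Gamma$ belong to $h\Z$. Let $X_s$ consist of:
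\begin{itemize}
\item the pairs $(\nu,t)$ with $\nu$ nonterminal and $t\in h\Z\cap[\alpha(\nu),\alpha(\nu^+)[$, for which $y(\nu,t)=\zeta_\nu(t)$;
\item the classes $t\in h\Z/T_\Gamma\Z$, for which $y(t)=\varphi_t(z_*)$.
\end{itemize}
There are $O(\card(\mathcal N)/h)=O(\delta^{-n})$ states, and $y$ is bounded independently of $\delta$.

The map $\sigma$ advances the clock by $\tau$. On classes, $\sigma(t)=t+\tau$. For a pair $(\nu,t)$, let $\nu=\nu_0,\nu_1,\dots,\nu_l$ be the path with $\nu_{i+1}=\nu_i^+$ and $\nu_l$ terminal. If $t+\tau\in[\alpha(\nu_i),\alpha(\nu_{i+1})[$ with $i<l$, set $\sigma(\nu,t)=(\nu_i,t+\tau)$. If $t+\tau\ge\alpha(\nu_l)$, let $\sigma(\nu,t)$ be the class of $t+\tau$.

\emph{Step 4: the estimates.} For classes, $G^ky(t)=y(\sigma^kt)$ and this sequence is periodic, so (ii) and (iii) hold. Let $s=(\nu,t)$ be a pair and $t'=t+k\tau$. Let $i\le l$ be the largest index with $\alpha(\nu_i)\le t'$. Then $G^ky(s)=\zeta_{\nu_0}(t')$ and $y(\sigma^ks)=\zeta_{\nu_i}(t')$. Since $t'-\alpha(\nu_j)\ge i-j$ for $j\le i$, inequality (\ref{eq:merge}) gives
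\[
\|\zeta_{\nu_0}(t')-\zeta_{\nu_i}(t')\|\le\sum_{j=1}^{i}2M_1d\exp\big(-\lambda(t'-\alpha(\nu_j))\big)\le\frac{2M_1d}{1-\exp(-\lambda)} .
\]
This is (ii). For large $k$ we have $i=l$, and the sum tends to $0$ as $k\to\infty$. Hence $(G^ky(s))$ is asymptotic to the periodic sequence $(\varphi_{t+k\tau}(z_*))$, which gives (iii).

Choose $k_0\ge1/\tau$ with $\varphi_t(K)\subseteq\mathcal O$ for all $t\ge k_0\tau-1$. Every point of $G^{k_0}(K)$ has the form $\varphi_b(x')$ with $x'\in\Pi$ and $b\in[0,1]$. If $\nu\in\mathcal N$ is within $\delta$ of $x'$, this point is within $O(\delta)$ of $\zeta_\nu(\alpha(\nu)+b)$. The latter is within $O(h)$ of a value of $y$. Hence
\begin{equation}\label{eq:dense}
\text{every point of }G^{k_0}(K)\text{ is within }O(\delta)\text{ of some }y(s).
\end{equation}

\emph{Step 5: equilibria.} If $\Lambda$ is an equilibrium, then in a suitable norm $G$ is a contraction of a closed ball $\mathcal O$ about $\Lambda$. Let $X_s$ be a $\delta$--net of $\mathcal O$ with $O(\delta^{-n})$ points. Let $y(s)=s$, and let $\sigma(s)\in X_s$ be within $\delta$ of $G(s)$. Summing a geometric series gives (ii), and convergence gives (iii). Property (\ref{eq:dense}) holds for any $k_0$ with $G^{k_0}(K)\subseteq\mathcal O$.

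\emph{Step 6: the set $K$.} In both cases, $G^{k_0}$ is a $C^1$ diffeomorphism of $\R^n$ onto an open set. Take a $\delta$--net of $K$ with $O(\delta^{-n})$ points. For each point $x$ of the net, (\ref{eq:dense}) gives a state $s$ with $y(s)$ within $O(\delta)$ of $G^{k_0}x$. By compactness of $K$, for small $\delta$ we have $y(s)=G^{k_0}z$ with $\|z-x\|=O(\delta)$. Add a chain of $k_0$ states leading to $s$, on which $y$ takes the values $z,Gz,\dots,G^{k_0-1}z$. This preserves (i)--(iii) and establishes (iv).
\end{proof}

To obtain a criterion on $Q$ alone, we assume that the plant could track $Q$ if memory were unlimited.

\begin{definition}
The plant $P$ \emph{follows} $Q$ if for every $e>0$ there is $\rho(e)>0$ such that every $z\in X_{q,0}$ admits an $(e,\rho(e))$--tube for $(z,z)$. It does so \emph{with linear margin} if, for some $\kappa\in\,]0,1]$, one can take $\rho(e)=\kappa e$ for all small $e$.
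\end{definition}

For example, suppose that there is $e_0>0$ such that, for all $w=G^kz$ with $z\in X_{q,0}$ and all $v\in\B_{e_0}(w)$, some input $u$ gives
\begin{equation}\label{eq:follow}
\|F(v,u)-G(w)\|\le(1-\kappa)\|v-w\|.
\end{equation}
The sets $V_k=\B_e(G^kz)$ then show that $P$ follows $Q$ with linear margin. Such a plant may be open--loop unstable.

\begin{theorem}\label{th:hyp}
Let $g$ be of class $C^2$, and let $X_{q,0}$ be an open set containing $X_{p,0}$.
\begin{itemize}
\item[(i)] If $X_{p,0}$ meets the basin of a hyperbolic attractor that is not commensurate, then $\eps^*>0$ for every plant.
\item[(ii)] Suppose that $P$ follows $Q$ and that a dense subset of $X_{p,0}$ lies in basins of hyperbolic attractors. Then Problem \ref{prob} is solvable for every $\eps>0$ if and only if every hyperbolic attractor whose basin meets $X_{p,0}$ is commensurate.
\end{itemize}
\end{theorem}

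\begin{proof}
(i) Let $x\in X_{p,0}$ and $a>0$ be such that $\B_a(x)$ lies in the basin. If $z\notin\B_a(x)$, then $E(x,z)\ge\|x-z\|>a$. If $z\in\B_a(x)$, then $r(z)\ge r_0$ by Lemma \ref{lem:obstruction}. By (\ref{eq:two}), $\eps^*\ge\min\{a,r_0\}$.

(ii) Necessity is part (i). For sufficiency, let $x\in X_{p,0}$ and $e>0$. By Proposition \ref{prop:model}, the points with $r=0$ are dense in the basin of each commensurate attractor. Hence there is $z\in X_{q,0}$ with $r(z)=0$ and $\|x-z\|\le\rho(e)/2$. An $(e,\rho(e))$--tube for $(z,z)$ is an $(e,\rho(e)/2)$--tube for $(x,z)$. Thus $E(x,z)\le e$, and Theorem \ref{th:main} applies.
\end{proof}

The basins of the attractors of a $C^2$ Axiom A flow have full Lebesgue measure \cite{BR75}. The density hypothesis in (ii) therefore holds when $X_{p,0}$ is the closure of its interior and lies in a compact trapping region on which $Q$ satisfies Axiom A. If at most one of the attractors is not an equilibrium, then by (F3) the sampling times meeting the criterion are dense in $]0,\infty[$.

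The trajectories selected in Proposition \ref{prop:model} eventually approach a periodic orbit, even when the attractor is chaotic. Lemmas \ref{lem:nec} and \ref{lem:obstruction} show that, at small precision, every solution must track trajectories that accumulate only on periodic orbits.

\section{Integrated Design and Complexity Analysis}

As in \cite{PBD10}, the model of the plant need not be built before the controller. The following procedure is the local fixed point algorithm of \cite{LS98}, applied to the pairs of Section \ref{ss:2}. It maintains a set $Bad$, a work list, and a list $Dep(w)$ for each discovered pair $w$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $Bad=\varnothing$. Mark the admissible pairs $(\ell,s)$ with $s\in X_{s,0}$ as discovered, and put them in the work list.
\item While the work list is nonempty, remove an entry. If it is a pair $w$, or an entry $(w,u)$ with $w\notin Bad$ and $u(w)=u$, then:
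\begin{enumerate}
\item Try the inputs of $U_\mu$ not yet tried at $w$, until one is found for which all pairs in $\Post(w,u)$ are admissible and outside $Bad$.
\item If such an input $u$ is found, set $u(w)=u$ and add $(w,u)$ to $Dep(w')$ for each $w'\in\Post(w,u)$. Mark the undiscovered $w'$ and put them in the work list.
\item Otherwise add $w$ to $Bad$, and put the entries of $Dep(w)$ in the work list.
\end{enumerate}
\item Return the controller $C^{**}$ defined by the discovered pairs outside $Bad$.
\end{enumerate}

\begin{proposition}
Given a symbolic model of $Q$, Algorithm 1 terminates after
\[
O\big(\card(X_s)\,(\eps/\eta)^n\,\card(U_\mu)\,(L+3)^n\big)
\]
evaluations of $F$ and elementary operations on pairs. The states of $C^{**}$ form an invariant set, and $C^{**}$ has the same initial states as $C^*$.
\end{proposition}

\begin{proof}
Each input is tried at most once at each admissible pair. A trial inspects at most $(L+3)^n$ successors and creates at most that many dependency entries, each of which enters the work list at most once. Together with (\ref{eq:count}), this gives the bound.

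A pair enters $Bad$ only if every input has a successor that is inadmissible or already in $Bad$. By induction, $Bad\cap W^*=\varnothing$. At termination, for every discovered $w\notin Bad$ the pairs in $\Post(w,u(w))$ are discovered and outside $Bad$, since otherwise the entry $(w,u(w))$ would have caused a new trial. Hence the returned set is invariant and contained in $W^*$. It contains all initial states of $C^*$, because these are discovered in step (1) and never enter $Bad$.
\end{proof}

We can now bound the size of the controller for hyperbolic specifications.

\begin{theorem}\label{th:size}
Let $g$ be of class $C^2$, and let $X_{q,0}$ be an open set containing $X_{p,0}$. Suppose that $X_{p,0}$ is contained in a union of basins of commensurate hyperbolic attractors, and that $P$ follows $Q$ with linear margin. Then, as $\eps\to0$ with $\tau$ fixed, Problem \ref{prob} is solved by a controller with $O(\eps^{-n})$ states and transitions, and with $\theta=\rho$ a fixed fraction of $\eps$.
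\end{theorem}

\begin{proof}
The basins are open and disjoint, so they split $X_{p,0}$ into finitely many compact sets. Apply Proposition \ref{prop:model} to each of them and take the disjoint union. Its conclusions then hold for $K=X_{p,0}$, with some constant $M_2$. For small $\eps\le1$ set
\[
\rho_0=\kappa\eps/2,\qquad \delta=\rho_0/(4M_2),\qquad Z(s)=\B_{\rho_0/4}(y(s)),
\]
and declare $s$ initial if $y(s)\in X_{q,0}$. By Proposition \ref{prop:model}(ii), this is a symbolic model of $Q$. We may take $D=\B_{M_2+2}(0)$, so that $L$ does not depend on $\eps$. Let $\eta=\rho_0/(2L+4)$, and choose $\mu$ with $\omega(\mu)\le\rho_0/2$.

Let $x\in X_{p,0}$, and choose $s$ with $\|x-y(s)\|\le\rho_0/4$. For $\eps$ below a threshold independent of $x$, we have $y(s)\in X_{q,0}$. Let $(V_k)$ be an $(\eps/2,\rho_0)$--tube for $(y(s),y(s))$. Since $G^ky(s)\in Z(\sigma^ks)$, the distance between a point of $V_k$ and a point of $Z(\sigma^ks)$ is at most $\eps/2+\rho_0/2\le\eps-\eta$. Moreover $[x]_{2\eta}\in\B_{\rho_0}(y(s))\subseteq V_0$. By Lemma \ref{lem:complete}, $([x]_{2\eta},s)$ is an initial state of $C^*$.

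Together with Theorem \ref{th:sound}, this shows that $C^*$ solves Problem \ref{prob} with $\theta=\rho=\eta$. The ratio $\eps/\eta$ is constant and $\card(X_s)=O(\eps^{-n})$, so (\ref{eq:count}) gives the bound on the states. Each state has at most $(L+3)^n$ outgoing transitions.
\end{proof}

If $X_{p,0}$ has positive volume, this order is optimal among controllers with $\theta\le\eps$, a class that contains those of \cite{PBD10}. Indeed, condition (iii) alone requires $\operatorname{vol}(X_{p,0})/(2\eps)^n$ initial states. For comparison, the bound in \cite[Proposition 6.2]{PBD10} for $\delta$--ISS systems is the number of points of a lattice of step at most $\eps$ in the common state space.

\section{Examples}\label{sec:ex}

In the first three examples $U$ is a box, large enough for the given $\tau$ that the plant can be steered in one step between any two points of a large ball. Then (\ref{eq:follow}) holds with $\kappa=1$.

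\subsection{A Bistable Specification}
Let $P$ be $\dot x=x+u$ and let $Q$ be $\dot z=z-z^3$, with $X_{p,0}=X_{q,0}=[-2,2]$. Neither system is $\delta$--ISS. All trajectories of $Q$ converge, so $\eps^*=0$ for every $\tau$ by Corollary \ref{cor:conv}.

However, $S_\tau(Q)$ has no finite approximately bisimilar model of precision less than $1/4$. Two initial states related to the same state of such a model would have trajectories within $1/2$ of each other. On the other hand, a sequence of initial states decreasing fast enough to $0$ has trajectories that separate pairwise by more than $1/2$.

\subsection{A Nonlinear Oscillator}
Let $P$ be $\dot x=-x+u$ in $\R^2$, and let $Q$ be $\dot z_1=z_2$, $\dot z_2=-z_1^3$. Let $X_{q,0}$ be a bounded open set containing $X_{p,0}$. The nonzero trajectories of $Q$ are periodic, with period inversely proportional to the amplitude of $z_1$. Hence for every $\tau$ the points with $r=0$ are dense. As in the proof of Theorem \ref{th:hyp}(ii), $\eps^*=0$.

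\subsection{Two Harmonic Oscillators}\label{ss:torus}
Let $P$ be the $\delta$--ISS plant $\dot x=-x+u$ in $\R^4$. Let $Q$ rotate two coordinate planes with angular speeds $1$ and $\sqrt2$, and let $X_{p,0}=X_{q,0}$ be the product of the two unit circles. For every $\tau$, one of the numbers $\tau/\pi$ and $\sqrt2\,\tau/\pi$ is irrational. In the corresponding plane, every subsequence $(G^{k+jp}z)_{j\ge0}$ is dense in the circle, so $r(z)\ge1$. Steering the plant to the origin and keeping it there shows that $\Ep(z,z)\le1$. Thus $\eps^*=1$ for every $\tau$, although $\eps_\infty=0$. The lower bound in (\ref{eq:two}) is attained.

Here the obstruction persists in the undisturbed problem of \cite{PBD10}. Suppose that $C$ is finite and that $S^0_\tau(P)\parallel_\theta C$ is non--blocking, has an initial state, and is $\eps$--approximately simulated by $S_\tau(Q)$ with $\eps<1$. Take an infinite run $(x_k,c_k)$ from an initial state related to $z\in X_{q,0}$. All $x_k$ lie in $\B_2(0)$, and $c_i=c_j$ for some $i<j$. By the choice of $U$ and Definition \ref{def:comp}, there is a transition from $(x_j,c_j)$ to $(x_{i+1},c_{i+1})$. This yields an eventually periodic run from the same initial state, so $r(z)\le\eps$, a contradiction. Some hypothesis on $Q$ is therefore needed in \cite[Theorem 4.8]{PBD10} to obtain a finite controller that serves even one initial state.

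\subsection{A Limit Cycle}
In polar coordinates $(R,\phi)$, let $P$ be $\dot R=R(1-R^2)$, $\dot\phi=u$, with $U=[1/2,3/2]$. Let $Q$ be the same system with $u=1$. Let both initial sets be the unit circle, and let $\tau\le1$. Radial errors contract and small angular errors can be cancelled in one step, so $E(z,z)=0$. If $\tau/\pi$ is rational, then $r(z)=0$ and $\eps^*=0$.

If $\tau/\pi$ is irrational, then $r(z)=1$. Consider an eventually periodic tube with error $e$. For large $k$, each $v\in V_k$ is within $e$ of a dense subset of the circle, so $e\ge1+\|v\|$. The tube contains an unperturbed trajectory on the circle, whose angle advances by between $\tau/2$ and $3\tau/2$ at each step. This angle is infinitely often within $3\tau/4$ of $2\pi\Z$. Hence
\[
1+\cos(3\tau/4)\le\eps^*\le2 .
\]
Letting $\tau\to0$ shows that the constant $2$ in (\ref{eq:two}) cannot be reduced.

\section{Discussion}

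We replaced the two incremental stability assumptions of \cite{PBD10} by a necessary and sufficient condition for robust symbolic control design, and we determined the infimal precision. The condition admits multistable, oscillating and chaotic specifications.

The results have some limits. As in \cite{PBD10}, precision is measured at the sampling instants. We have not imposed state constraints. Apart from Section \ref{ss:torus}, the lower bounds concern controllers with a positive disturbance margin. Finally, Algorithm 1 takes a symbolic model of $Q$ as input. We proved that a suitable model exists whenever $\eps>\eps^*$, and we constructed one for hyperbolic attractors, but we give no procedure that finds it for an arbitrary vector field.

\section*{Appendix: Notation}

The symbol $\|\cdot\|$ denotes the infinity norm, and $\B_a(x)$ the closed ball of radius $a$ about $x$. A box is a product of intervals, so every ball is a box. We write $[x]_{2\eta}$ for a point of $2\eta\Z^n$ nearest to $x$, with ties broken by a fixed rule; thus $\|x-[x]_{2\eta}\|\le\eta$. A $\delta$--net of a set is a subset that has a point within $\delta$ of each point of the set. A sequence $(a_k)$ is eventually periodic if there are $N\ge0$ and $p\ge1$ with $a_{k+p}=a_k$ for all $k\ge N$. The infimum of the empty set is $\infty$. A continuous function $\beta(a,t)$ is of class $\mathcal{KL}$ if it vanishes for $a=0$, increases strictly in $a$, and decreases to $0$ as $t\to\infty$.

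\end{document}
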